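# Tensor Rank and a Quadratic Barrier in Calibration-Free Model Reduction for Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hankel singular values tell how far a linear time-invariant system can be reduced, and balanced truncation nearly attains this limit. We ask what replaces this theory for one Mamba-1 layer, whose size is set by a state order and a step-size rank. We first measure worst-case error with the scheduling signals treated as independent inputs. From the weights alone, we construct a three-way tensor and a width of the step-size map. Up to a small additive term and polylogarithmic factors in error and state order, the best error of any reduced layer equals this width plus the distance of the tensor from low CP rank.

This yields a calibration-free algorithm that competes with the best layer of size $(r_N,r_R)$ using $\widetilde O(r_N^2)$ states and rank $2r_R$. Its running time is polynomial in the dimensions, horizon, weight magnitudes, and inverse accuracy. A variant competes with the true input–output optimum over a larger input ball when the layer's input projections are well separated.

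Two lower bounds, both for true input–output error, show the same exponent. Some layers need $\Omega(n^2)$ states although every linear Hankel-type test is inconclusive beyond $O(n)$. At exponentially small error, assuming Learning with Errors with subexponential modulus, no polynomial-time method reduces every layer of minimal order $r$ to $r^{2-\gamma}$ states, for any fixed $\gamma>0$.

## 1 Introduction

Model order reduction of linear time-invariant (LTI) systems rests on three facts. The minimal order is the rank of a Hankel matrix (Ho & Kalman, 1966). The singular values of that matrix bound the error of every reduced model from below (Adamjan et al., 1971). Balanced truncation nearly meets this bound, efficiently and without data (Moore, 1981; Glover, 1984). One can therefore reduce a given system and know that no other method does much better.

To our knowledge, the selective state space model (SSM) in Mamba (Gu & Dao, 2024) has no such theory. Anonymous (2026) posed the problem of reducing its state order $N$ and step-size rank $R$ together, using only the weights. They bound the error of deleting states and truncating an SVD of the step-size map. An upper bound for one procedure leaves open how much better calibration, fine-tuning, or a newly trained small layer could do.

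We compare with the best reduced layer of a given size, all of whose parameters are free. The input dependence of the step size turns out to be tractable. The difficulty comes from sharing the matrices $W_B$ and $W_C$ across channels, which turns a matrix rank into a tensor rank.

We prove the following results.

- **A two-sided characterization (Theorem 1).** With independent scheduling signals, the optimal error of each layer is determined by a tensor approximation error and a step-size width. This holds up to a small additive term and polylogarithmic factors in error and state order.
- **An instance-optimal algorithm with squared state order (Theorem 2).** It comes within a polylogarithmic factor of that optimum, in time polynomial in the numerical size of the problem. For layers with separated projections, it also competes with the true input–output optimum over a larger ball.
- **A barrier for singular-value methods (Theorem 3, Corollary 1).** No linear generalization of the Hankel matrix avoids the square. Improving the exponent of the algorithm is equivalent to improving it for general tensor approximation.
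- **Hardness of minimal realization (Theorem 4).** Under a lattice assumption and at exponentially small error, polynomial-time methods must lose almost a square in the state order.

These results are asymptotic, and their logarithmic factors can exceed the state orders in current use. Proposition 1 gives a bound without such factors for layers with well-conditioned, slow states.

## 2 Related Work

### 2.1 Reduction of Selective SSMs

The closest work is Anonymous (2026), whose layer and two size parameters we adopt. CompreSSM applies balanced truncation to LTI surrogates of the channels (Chahine et al., 2026). Menezes & Kyrillidis (2026) select Mamba-2 states from calibration statistics, and Shang et al. (2026) use balanced state subspaces. Bhattacharya (2026) computes the exact error of deleting modes on a given input. Humphries & Midgley (2026) bound the effect of time-scale perturbations at every sequence length. We know of no earlier result that compares a reduction of an arbitrary Mamba-1 layer with the best layer of the target size.

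### 2.2 Tensor Approximation and Hardness

CP decompositions have been used to parameterize second-order recurrent networks (Lizaire et al., 2024). Projecting a tensor onto dominant subspaces goes back to Tucker approximation (De Lathauwer et al., 2000), and Song et al. (2019) obtain relative Frobenius error with squared rank. Our contribution is the reduction, in both directions, between tensor approximation and the reduction of a selective SSM.

The upper bounds use three known tools: dyadic interpolation of exponentials (Rokhlin, 1988), barycentric spanners (Awerbuch & Kleinberg, 2008), and the semidefinite relaxation of subspace fitting (Varadarajan et al., 2007). The lower bounds use the rank-method barrier of Efremenko et al. (2018) and the sign-pattern bound of Warren (1968). Deriving hardness of minimization from pseudorandomness follows Kabanets & Cai (2000). The digit encoding that links subset sums with noisy linear equations is due to Lyubashevsky et al. (2010).

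## 3 Preliminaries

A *layer* $F$ has $D$ channels and $N$ states. Starting from zero, channel $d$ computes

$$h_{t,d}=e^{\Delta_d(x_t)A_d}h_{t-1,d}+\Delta_d(x_t)\,x_{t,d}\,W_Bx_t,\qquad y_{t,d}=(W_Cx_t)^\top h_{t,d}+D^{\rm skip}_dx_{t,d}.$$

Here $A_d=\operatorname{diag}(a_{d,1},\dots,a_{d,N})$ with $a_{d,n}<0$, and $\Delta_d(x)=\operatorname{softplus}(m_d^\top x+b_{\Delta,d})$. The vectors $b_n,c_n,m_d\in\mathbb R^D$ are the rows of $W_B,W_C,M_\Delta$. A layer has *size* $(r_N,r_R)$ if it has at most $r_N$ states and $\operatorname{rank}M_\Delta\le r_R$. Vector norms are Euclidean, matrix norms are operator norms, and $P_U$ is the orthogonal projector onto $U$.

Fix a horizon $L$. From now on, tokens are indexed by lag, so $x_0$ is the latest one. Unrolling the recurrence gives

$$y_d=\sum_{j<L}x_{j,d}\;x_0^\top K_{d,j}(x)\,x_j+D_d^{\rm skip}x_{0,d},\tag{1}$$

where the *response* along a scheduling sequence $p=(p_j)$ is

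$$K_{d,j}(p)=\Delta_d(p_j)\,G_d\Big(\sum_{i<j}\Delta_d(p_i)\Big),\qquad G_d(s)=\sum_n e^{a_{d,n}s}c_nb_n^\top .$$

We compare $F$ with another layer $\widehat F$ in two ways. The *input–output error* on radius $X$ and the *scheduled error* are

$$\mathcal E^{\rm io}_X=\max_d\sup_{\|x_j\|\le X}|y_d-\widehat y_d|,\qquad
\mathcal E=\max_d\sup_{\|p_j\|,\|u\|\le1}\ \sum_{j<L}\big\|(K_{d,j}(p)-\widehat K_{d,j}(p))^\top u\big\| .$$

The scheduled error lets the four occurrences of the input in each summand of equation 1 vary independently. This is the usual convention for parameter-varying systems (Tóth, 2010). If the skip coefficients agree, as in all our constructions, then $\mathcal E_1^{\rm io}\le\mathcal E$.

Let $\operatorname{opt}(r_N,r_R)$ and $\operatorname{opt}^{\rm io}_X(r_N,r_R)$ be the infima of these errors over all layers $\widehat F$ of size $(r_N,r_R)$. No bound is placed on the parameters of $\widehat F$.

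Finally, $\Gamma\ge2$ is any number that bounds $D,N,L$ and the absolute entries of $A_d,W_B,W_C,M_\Delta,b_\Delta$. Additive errors will be $1/\Gamma$, so enlarging $\Gamma$ increases accuracy. Except in Section 5.2, running times count real arithmetic operations and evaluations of elementary functions.

## 4 Instance-Optimal Reduction of Mamba Selective SSMs

We define one invariant for each size parameter, bound the optimal error on both sides, and then derive the algorithm. Appendix A contains the proofs.

### 4.1 The Response Tensor and the Step-Size Width

Let $\beta_d=\max_{\|p\|\le1}\Delta_d(p)$. We measure the time of channel $d$ in units of $\beta_d$:

$$\delta_j=\Delta_d(p_j)/\beta_d,\qquad s_j=\sum_{i<j}\delta_i,\qquad g_d(s)=\beta_dG_d(\beta_ds).$$

Then $K_{d,j}(p)=\delta_jg_d(s_j)$. A *probe* of channel $d$ is a functional

$$\ell(f)=\sum_{j<L}\sigma_j\delta_jf(s_j),\qquad |\sigma_j|\le1,\quad\|p_j\|\le1 .$$

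In particular, $\ell(g_d)=\sum_j\sigma_jK_{d,j}(p)$. The next lemma shows that a few probes represent all of them stably.

**Lemma 1** (Response tensor). *Fix a constant $c\ge1$ and let $\eta=\Gamma^{-c}$. There are $J=O(c^2\log^2\Gamma)$ and $\mu_1,\dots,\mu_{J-1}>0$ with the following property. In time $\Gamma^{O(1)}$, one can compute matrices $T_{d,i}$ and scalar functions $f_{d,i}$, for $0\le i<J$, such that*

$$T_{d,0}=\beta_dW_C^\top W_B,\qquad f_{d,0}(s)=e^{-s},\qquad f_{d,i}\in\Phi:=\operatorname{span}\{se^{-\mu_ks}\}\quad(i\ge1),$$

*and the following hold.*

1. *The function $\widetilde g_d=\sum_iT_{d,i}f_{d,i}$ is within $\eta/L$ of $g_d$ on $[0,L]$.*
2. *Every probe of channel $d$ satisfies $|\ell(f_{d,i})|\le3$.*
3. *Each $T_{d,i}$ is within $\eta$ of $\ell(g_d)+\kappa\ell'(g_d)$ for some probes $\ell,\ell'$ and some $|\kappa|\le2$.*

We take $c$ to be a large absolute constant and call $\mathcal T=(T_{d,i})\in\mathbb R^{DJ\times D\times D}$ the *response tensor*. A tensor has CP rank at most $r$ exactly when its slices lie in the span of $r$ rank-one matrices. Accordingly, let

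$$\operatorname{dist}_r(\mathcal T)=\inf_{\mathcal V}\max_{d,i}\operatorname{dist}(T_{d,i},\mathcal V),$$

where $\mathcal V$ ranges over such spans.

Channel $d$ depends on $p_j$ only through the angle $\phi_d(p_j)=\arccos(m_d^\top p_j/\|m_d\|)$. Its modulus of continuity in these angles is

$$\Omega_d(\alpha)=\sup\Big\{\sum_{j<L}\|K_{d,j}(p)-K_{d,j}(p')\|\ :\ |\phi_d(p_j)-\phi_d(p'_j)|\le2\alpha\text{ for all }j\Big\},$$

where $p_j,p_j'$ lie in the unit ball. Set $\Omega_d=0$ if $m_d=0$. The *step-size width* is

$$\omega_r=\min_{\dim U\le r}\ \max_d\ \Omega_d\big(\angle(m_d,U)\big).$$

### 4.2 Two-Sided Error Analysis

**Theorem 1** (Optimal joint reduction error). *For every layer and every size $(r_N,r_R)$, the optimal scheduled error satisfies*

$$\operatorname{dist}_{r_N}(\mathcal T)\le3\operatorname{opt}(r_N,r_R)+\tfrac1\Gamma,\qquad \omega_{r_R}\le2J\operatorname{opt}(r_N,r_R)+\tfrac1\Gamma,\tag{2}$$

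$$\operatorname{opt}(2Jr_N,r_R)\le3J\operatorname{dist}_{r_N}(\mathcal T)+\omega_{r_R}+\tfrac1\Gamma .\tag{3}$$

The numbers $\operatorname{dist}_r(\mathcal T)$ thus play the role of Hankel singular values. Equation 2 applies to every reduced layer, however it was trained and whatever poles and step sizes it uses. The horizon enters the comparison only through $J=O(\log^2\Gamma)$.

The theorem also shows that the two reductions decouple:

$$\operatorname{opt}(2Jr_N,r_R)\le9J\operatorname{opt}(r_N,D)+2J\operatorname{opt}(\infty,r_R)+O(J/\Gamma).$$

If each dimension can be reduced while the other is unlimited, then both can be reduced together.

### 4.3 One-Shot Reduction

The algorithm takes a target $(r_N,r_R)$ and solves three semidefinite subspace-fitting problems.

1. It finds projectors $P,Q$ of rank at most $2r_N$ that make all $(I-P)T_{d,i}$ and $T_{d,i}(I-Q)$ small.
2. It finds a subspace $U$ of dimension at most $2r_R$ that makes all $\Omega_d(\angle(m_d,U))$ small.
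3. It realizes the slices $PT_{d,i}Q$ by a Mamba layer with step-size map $M_\Delta P_U$.

The last step encodes channel-dependent amplitudes as small differences between poles, so the resulting weights can be large.

To treat true inputs, we need the four roles of a token to be adjustable separately. Consider the row spaces of $W_B$, $W_C$, $M_\Delta$, and the $d$th coordinate axis. Call $F$ *$\Theta$-separated* if, for every $d$, any four vectors of norm at most one, one in each of these subspaces, are the orthogonal projections of a single vector of norm at most $\Theta$. Generic weights have finite $\Theta$ when $2N+R<D$.

**Theorem 2** (Calibration-free instance optimality). *The algorithm runs in time $\Gamma^{O(1)}$.*

*(a) For every layer, it returns a layer of size $(8Jr_N^2,\,2r_R)$ with*

$$\mathcal E_1^{\rm io}\le\mathcal E\le30J\operatorname{opt}(r_N,r_R)+1/\Gamma .$$

*(b) Suppose $F$ is $\Theta$-separated, and let $r=2r_N+r_R$. With target $(r,r)$, it returns a layer of size $(8Jr^2,\,2r)$ with*

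$$\mathcal E_1^{\rm io}\le\mathcal E\le90J\operatorname{opt}^{\rm io}_{10\Theta}(r_N,r_R)+1/\Gamma .$$

### 4.4 When State Selection Suffices

The square disappears if the states can be written and read independently. A score similar to that of Anonymous (2026) then bounds the optimum on both sides.

**Proposition 1** (Independent states). *Suppose $|a_{d,n}|\beta_d\le1$ for all $d,n$. Suppose the matrix with rows $c_n/\|c_n\|$ has full row rank and singular values at least $\gamma>0$. Suppose the same holds, for each $d$, for the matrix whose rows are the $b_n/\|b_n\|$ and the $d$th coordinate vector. Sort the scores $\pi_n=\|b_n\|\|c_n\|\max_d|a_{d,n}|^{-1}$ in decreasing order. With errors taken over all horizons, and for $r<N$,*

$$\frac{\gamma^3\,\pi_{r+1}}{11\sqrt{r+1}}\ \le\ \operatorname{opt}_1^{\rm io}(r,D)\ \le\ 2\sum_{n>r}\pi_n .$$

*Keeping the first $r$ states achieves the upper bound.*

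## 5 Lower Bounds

Both hard families below have $M_\Delta=0$, while the reduced layer may use any step-size map. Appendix B contains the proofs.

### 5.1 Hankel-Type Tests Lose a Square

A *rank test of weight $k$* is a linear map $\mathcal H$ from responses to matrices of a fixed finite size that sends every one-state layer to a matrix of rank at most $k$. Every $r$-state layer then satisfies

$$\|\mathcal H(K-\widehat K)\|\ge\sigma_{kr+1}(\mathcal HK),$$

where $\sigma_i$ is the $i$th singular value. This is how Hankel singular values give lower bounds. For example, the block Hankel matrix of one channel at a constant scheduling signal is a rank test of weight one.

**Theorem 3** (Every tensor occurs). *Let $L\ge2$, $\mathcal S\in[-1,1]^{n\times n\times n}$, and $0<h\le1/2$. There is an explicit layer $F_h$ with $D=n$ and $N=2n^2$ that has the following properties.*

*(a) For every $r$,*

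$$\operatorname{opt}_1^{\rm io}(r,D)\ge\tfrac1{220}\operatorname{dist}_r(\mathcal S)-O(nh),\qquad\operatorname{opt}(2r,0)\le\operatorname{dist}_r(\mathcal S)+O(nh).$$

*(b) For all but an $o(1)$ fraction of sign tensors $\mathcal S$, and for $h\le1/n$, the outputs of $F_h$ on the unit ball are $O(\sqrt n)$, while $\operatorname{opt}_1^{\rm io}(n^2/100,D)=\Omega(\sqrt n)$.*

*(c) For every $\mathcal S$ and every rank test of weight $k$, the response $K^h$ of $F_h$ satisfies $\sigma_{16nk+1}(\mathcal HK^h)\to0$ as $h\to0$.*

Thus $\Omega(n^2)$ states are needed even for a small constant relative error, yet no rank test rules out $16n$ states in the limit.

Call an exponent $\theta$ *attainable for layers* if an algorithm running in time $\Gamma^{O(1)}$ always returns at most $r^\theta\log^{O(1)}\Gamma$ states with

$$\mathcal E\le\log^{O(1)}\Gamma\cdot\operatorname{opt}(r,D)+1/\Gamma .$$

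Define attainability *for tensors* in the same way. There $\Gamma$ bounds the dimensions and entries, the algorithm returns a CP decomposition, and the benchmark is $\operatorname{dist}_r$.

**Corollary 1** (Equivalence with tensor approximation). *The same exponents are attainable for layers and for tensors, and $2$ is attainable. If some $\theta<2$ is attainable, then for some $\gamma>0$ a polynomial-time algorithm certifies real border rank greater than $n^{1+\gamma}$ for almost all $n\times n\times n$ sign tensors.*

We know of no efficient certificate of superlinear border rank.

### 5.2 Hardness of Minimal Realization

For an LTI system, a minimal realization is found by linear algebra. For Mamba, even a rough approximation of the minimal order would break a lattice assumption.

**Assumption 1** (Learning with Errors). *For every constant $0<c<1$ and $q=2^{\lceil n^c\rceil}$, there is an efficiently samplable distribution $\chi$ on integers of magnitude $n^{O(1)}$ with the following property. For uniform $\mathbf A\in\mathbb Z_q^{n\times n}$ and independent $\mathbf s,\mathbf e\sim\chi^n$, no probabilistic polynomial-time algorithm distinguishes $(\mathbf A,\mathbf{As}+\mathbf e\bmod q)$ from uniform with non-negligible advantage.*

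This is the short-secret form (Applebaum et al., 2009) of the problem of Regev (2009), with subexponential modulus.

**Theorem 4** (Lattice hardness). *There is a constant $C$ such that, under Assumption 1, the following holds for every $\gamma>0$. Consider layers with $D=L=N-2$ and dyadic parameters of $O(N)$ bits. No probabilistic polynomial-time algorithm distinguishes between these two cases:*

1. *Some layer with at most $N^{1/2+\gamma}$ states has exactly the same input–output map.*
2. *$\operatorname{opt}_1^{\rm io}(N/5,D)\ge2^{-CN}$.*

*Hence no method running in time polynomial in the bit size and $\log(1/\varepsilon)$ always achieves $\mathcal E_1^{\rm io}\le\varepsilon$ with $O(r^{2-\gamma})$ states, where $r$ is the minimal exact order.*

The conclusion covers calibration and fine-tuning on data generated in polynomial time. Each channel of the hard layers has only four distinct poles, so the hardness comes entirely from sharing $W_B$ and $W_C$.

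## 6 Conclusion

For scheduled error, the optimal state order of a Mamba-1 layer is an approximate tensor rank, up to polylogarithmic factors. The step-size rank is a separate subspace-fitting problem. The weights alone suffice to compete efficiently with every reduced layer, at the cost of squaring the state order and doubling the step-size rank.

The exponent two is optimal for linear rank tests. At inverse-polynomial accuracy, we have not proved it optimal for all algorithms; Corollary 1 identifies that question with a problem on tensors. Theorem 4 applies to all efficient algorithms, but at exponentially small error, where Theorem 2 is not efficient. Input–output error without separation or a larger comparison ball, and error propagation across layers, remain open.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been independently refereed or formally verified.

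# A Proofs for Section 4

All additive errors below are $O(J\eta)$ with absolute constants. They are at most $1/\Gamma$ once $c$ is large enough. Semidefinite programs are solved to an inverse-polynomial accuracy that is absorbed in these terms.

### A.1 Proof of Lemma 1

*Proof.* We first approximate the exponentials. Since $\beta_d\le2\Gamma^2$, the rates $\lambda=\beta_d|a_{d,n}|$ in $g_d$ lie in $(0,2\Gamma^3]$. Raising every rate below $\lambda_0=\Gamma^{-O(c)}$ to $\lambda_0$ changes $e^{-\lambda s}$ by at most $L\lambda_0$ on $[0,L]$. Next, use

$$e^{-\lambda s}-e^{-s}=\int_\lambda^1se^{-\mu s}\,d\mu .$$

Cover $[\lambda_0,2\Gamma^3]$ by $O(c\log\Gamma)$ dyadic intervals $[a,2a]$. On each one, interpolate $\mu\mapsto e^{-\mu s}$ at $q$ Chebyshev nodes of the first kind. The error is at most

$$2(a/4)^qs^qe^{-as}/q!\le2\cdot4^{-q}.$$

Take $q=O(c\log\Gamma)$, call the nodes $\mu_k$, and integrate. Summing over the states gives

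$$\widetilde g_d(s)=T_{d,0}e^{-s}+\sum_kZ_{d,k}\,se^{-\mu_ks},\qquad\|Z_{d,k}\|\le\Gamma^{O(1)},$$

which is within $\eta/L$ of $g_d$ on $[0,L]$.

We next choose a basis of $\Phi$. Fix $d$ and put $\eta'=\eta/(1+\max_k\|Z_{d,k}\|)$. Call a functional on $\Phi$ *admissible* if it is a probe, or if it is $\eta'$ times a coefficient functional for the basis $se^{-\mu_ks}$.

Maintain admissible functionals $\ell_1,\dots,\ell_{J-1}$ that form a basis of $\Phi^*$, with dual basis $f_1,\dots,f_{J-1}$. Start from the scaled coefficient functionals. Whenever an admissible $\ell$ with $|\ell(f_i)|>2$ is found, replace $\ell_i$ by $\ell$. This more than doubles the absolute determinant of the basis. The determinant starts at $\eta'^{\,J-1}$ and never exceeds $(J\Gamma^2)^J$, so there are $O(J\log\Gamma)$ replacements.

To search for $\ell$, first test the coefficient functionals. If none qualifies, all coefficients of $f_i$ are at most $2/\eta'$. Then $f_i$ and its derivative are bounded by $\Gamma^{O(1)}$ on $[0,L]$. Restricting each $\delta_j$ to $\Gamma^{O(1)}$ equally spaced points of its range therefore lowers the maximum of $\sum_j\delta_j|f_i(s_j)|$ by at most one. On this grid, the pair $(j,s_j)$ takes polynomially many values, so dynamic programming finds the maximum.

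At termination, property 2 holds for $f_{d,i}=f_i$. For $f_{d,0}$, the inequality $\delta\le2(1-e^{-\delta})$ on $[0,1]$ gives

$$\sum_j\delta_je^{-s_j}\le2\sum_j(e^{-s_j}-e^{-s_{j+1}})\le2 .\tag{4}$$

Finally, set $T_{d,i}=\ell_i(\widetilde g_d-T_{d,0}e^{-s})$ for $i\ge1$, which gives property 1. If $\ell_i$ is a scaled coefficient functional, then $\|T_{d,i}\|\le\eta$. If it is a probe, then $T_{d,i}$ is within $\eta$ of $\ell_i(g_d)-\ell_i(e^{-s})T_{d,0}$. Moreover, $T_{d,0}=\ell'(g_d)$ for the probe with $\delta_0=1$ and $\sigma=(1,0,\dots,0)$. Property 3 now follows from equation 4. □

### A.2 Proof of Theorem 1

**Lemma 2** (Fibres of a projection). *Let $m_d\ne0$, $\alpha=\angle(m_d,U)$, and $\phi,\phi'\in[0,\pi]$. There are $p,p'$ in the unit ball with $P_Up=P_Up'$, $\phi_d(p)=\phi$, and $\phi_d(p')=\phi'$ if and only if $|\phi-\phi'|\le2\alpha$. The difference $p'-p$ can be chosen parallel to $(I-P_U)m_d$.*

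*Proof.* The cases $\alpha=0$ and $\alpha=\pi/2$ are immediate. Otherwise, write $m_d/\|m_d\|=v_0\cos\alpha+v_1\sin\alpha$ with unit vectors $v_0\in U$ and $v_1\perp U$.

If $v_0^\top p=\cos\psi$ with $\psi\in[0,\pi]$, then $|v_1^\top p|\le\sin\psi$. Hence $\cos\phi_d(p)$ lies between $\cos(\psi+\alpha)$ and $\cos(\psi-\alpha)$. Necessity follows because $\arccos\circ\cos$ is 1-Lipschitz.

Conversely, choose $\psi\in[\alpha,\pi-\alpha]$ within $\alpha$ of both $\phi$ and $\phi'$. The points $v_0\cos\psi+tv_1$ with $|t|\le\sin\psi$ realize every angle in $[\psi-\alpha,\psi+\alpha]$. □

**Lemma 3** (Signed sums control the response). *Let $p,p'$ be sequences in the unit ball, and let $Y_j=K_{d,j}(p)-K_{d,j}(p')$. If $\|\sum_j\sigma_jY_j\|\le t$ for all signs $\sigma_j$, then $\sum_j\|Y_j\|\le Jt+O(J\eta)$.*

*Proof.* Replacing $g_d$ by $\widetilde g_d$ gives matrices $\widetilde Y_j$ with $\sum_j\|Y_j-\widetilde Y_j\|\le2\eta$. They lie in the span of the $J$ slices $T_{d,i}$. By Auerbach's lemma, this normed space has a basis of unit vectors whose coordinate functionals $\psi_i$ have norm one. Choosing signs separately for each $i$ gives

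$$\sum_j\|\widetilde Y_j\|\le\sum_i\sum_j|\psi_i(\widetilde Y_j)|\le J(t+2\eta).\qquad\square$$

*Proof of Theorem 1.* Let $\widehat F$ have size $(r_N,r_R)$ and scheduled error $E$. All its responses lie in $\mathcal V=\operatorname{span}\{\widehat c_l\widehat b_l^\top\}$, whatever its poles and step sizes are. Thus $\operatorname{dist}(\ell(g_d),\mathcal V)\le E$ for every probe. Property 3 of Lemma 1 gives $\operatorname{dist}(T_{d,i},\mathcal V)\le3E+\eta$.

Let $U$ be the row space of $\widehat M_\Delta$. By Lemma 2, every pair of angle sequences in the definition of $\Omega_d(\angle(m_d,U))$ is realized by sequences with $P_Up_j=P_Up'_j$. For these, $\widehat K(p)=\widehat K(p')$. Lemma 3 therefore applies with $t=2E$, which proves equation 2.

For equation 3, fix a subspace $U$ and a span $\mathcal V$ of rank-one matrices $V_1,\dots,V_r$. Let $\widehat T_{d,i}$ be a nearest point of $\mathcal V$ to $T_{d,i}$. We can choose $\widehat T_{d,0}=\beta_d\sum_l\kappa_lV_l$ with $\kappa_l$ independent of $d$. Then, for some scalars $z_{d,k,l}$,

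$$\widehat g_d(s):=\sum_i\widehat T_{d,i}f_{d,i}(s)=\beta_d\sum_l\kappa_lV_l\,e^{-s}+\sum_{k,l}z_{d,k,l}V_l\,se^{-\mu_ks}.$$

The first sum is realized by $r$ states with $\widehat c\,\widehat b^\top=\kappa_lV_l$ and pole $-1/\beta_d$ in channel $d$.

For each pair $(k,l)$, use two more states with $\widehat c\,\widehat b^\top=\pm V_l/h$. In channel $d$, give them the normalized rates $\mu_k-hz_{d,k,l}/\beta_d$ and $\mu_k$. These rates are positive for small $h$. The two states contribute

$$\frac{\beta_d}{h}\big(e^{hz_{d,k,l}s/\beta_d}-1\big)e^{-\mu_ks}V_l\ \longrightarrow\ z_{d,k,l}V_l\,se^{-\mu_ks}\qquad(h\to0),\tag{5}$$

uniformly on $[0,L]$. Taylor's formula gives an explicit $h$ for which the total deviation is at most $\eta/L$. This uses $(2J-1)r$ states, whose read and write vectors do not depend on $d$.

Keep the biases and skip coefficients, and set $\widehat M_\Delta=M_\Delta P_U$. By Lemma 2, replacing $p$ by $P_Up$ changes the response of $F$ by at most $\Omega_d(\angle(m_d,U))$. Along $P_Up$, replace $g_d$ by $\widehat g_d$ and use properties 1 and 2 of Lemma 1. We obtain

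$$\mathcal E\le3J\max_{d,i}\operatorname{dist}(T_{d,i},\mathcal V)+\max_d\Omega_d(\angle(m_d,U))+2\eta .\tag{6}$$

Optimizing $\mathcal V$ and $U$ proves equation 3. Given $\mathcal V$ and $U$, the construction takes polynomial time, since nearest points are found by semidefinite programming. □

### A.3 Proof of Theorem 2

**Lemma 4** (Subspace rounding). *Let matrices $Y_i$ and numbers $t_i$ be given. Suppose some orthogonal projector $P$ of rank at most $r$ satisfies $\|(I-P)Y_i\|\le t_i$ for all $i$. Then semidefinite programming finds an orthogonal projector of rank at most $2r$ that satisfies these bounds with $\sqrt2\,t_i$.*

*Proof.* The constraints $0\preceq X\preceq I$, $\operatorname{tr}X\le r$, and $Y_i^\top(I-X)Y_i\preceq t_i^2I$ are satisfied by $X=P$. Given any solution $X$, let $P'$ project onto its eigenvectors with eigenvalue at least $1/2$. Then $\operatorname{rank}P'\le2r$ and $I-P'\preceq2(I-X)$. □

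*Proof of part (a).* Let $t_C$ be the minimum of $\max_{d,i}\|(I-P)T_{d,i}\|$ over projectors of rank at most $r_N$. Define $t_B$ in the same way from the transposed slices. Both are at most $\operatorname{dist}_{r_N}(\mathcal T)$.

Lemma 4 and bisection give projectors $P,Q$ of rank at most $2r_N$ with

$$\|T_{d,i}-PT_{d,i}Q\|\le\sqrt2\,(t_B+t_C)+O(\eta).$$

The space of matrices $PYQ$ is spanned by at most $4r_N^2$ rank-one matrices. We take it as $\mathcal V$.

We next find $U$. Interpolating linearly between angle sequences shows that $\Omega_d$ is subadditive. It is also nondecreasing, and $\Omega_d(\alpha)\le\Gamma^{O(1)}\alpha$, so it is Lipschitz with a polynomial constant. To evaluate it within $\eta$, restrict the angles to a polynomial grid and round the resulting steps to multiples of an inverse polynomial. Then use dynamic programming on $(j,s_j,s_j')$.

For a level $t$, let $\alpha_d\le\pi/2$ be the largest grid angle whose computed modulus is at most $t$. Apply Lemma 4 to the vectors $m_d$, with rank $r_R$ and tolerances $\|m_d\|\sin\alpha_d$. The program is feasible once $t\ge\omega_{r_R}+O(\eta)$. We use the first multiple $t$ of $\eta$ at which it succeeds.

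The resulting subspace satisfies $\sin\angle(m_d,U)\le\sqrt2\sin\alpha_d$, which implies $\angle(m_d,U)\le2\alpha_d$. Subadditivity and equation 6 give

$$\mathcal E\le3\sqrt2\,J(t_B+t_C)+2\omega_{r_R}+O(J\eta).\tag{7}$$

Part (a) follows from equation 2, in the form with $O(J\eta)$ errors proved above, because $18\sqrt2+4<30$. □

*Proof of part (b).* Let $\widehat F$ have size $(r_N,r_R)$ and $\mathcal E^{\rm io}_{10\Theta}=E$. Let $V$ be the span of the rows of $\widehat W_B,\widehat W_C,\widehat M_\Delta$, so $\dim V\le r$. We bound the three quantities in equation 7 at the target $(r,r)$.

Say that a token *carries* $(\xi,u,p)$ if its projections onto the row spaces of $W_B,W_C,M_\Delta$ equal those of $\xi,u,p$, respectively. Let $\Lambda_B\xi$, $\Lambda_Cu$, and $\Lambda_Mp$ be the minimum-norm tokens carrying $(\xi,0,0)$, $(0,u,0)$, and $(0,0,p)$. These three maps are linear, do not depend on $d$, and have norm at most $\Theta$.

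Fix $d$, a vector $z\perp V$ with $\|z\|\le\Theta$, and numbers $\tau_j\in[0,5]$. Choose $\zeta\in\{\pm1\}$ with $|\zeta+z_d|\ge1$. By separation, there are tokens $x_j$ of norm at most $5\Theta$ that carry any prescribed triples from the unit ball and satisfy $x_{j,d}=\zeta\tau_j$. Put

$$x'_j=x_j+\tau_jz,\qquad\Psi(x)=\sum_j\tau_j\,x_0^\top K_{d,j}(x)\,x_j .$$

Then $\|x'_j\|\le10\Theta$ and $x'_{j,d}=(\zeta+z_d)\tau_j$. The projections of $\widehat F$ annihilate $z$, so equation 1 gives $\widehat y_d(x')/(\zeta+z_d)=\widehat y_d(x)/\zeta$. The corresponding quotients for $F$ differ by $\Psi(x')-\Psi(x)$, because the skip terms cancel. Therefore

$$|\Psi(x')-\Psi(x)|\le2E .\tag{8}$$

We use equation 8 three times, with unit vectors $u,\xi,v$ and a sequence $p$ in the unit ball.

**Reading.** Let $u\perp\Lambda_C^\top V$. Take $z=\Lambda_Cu$ and $\tau_j=1$, and let $x_j$ carry $(\sigma_j\xi,0,p_j)$. Equation 8 becomes $|u^\top\ell(g_d)\xi|\le2E$. By Lemma 1, $t_C\le6E+\eta$.

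**Writing.** Let $\xi\perp\Lambda_B^\top V$. Take $z=\Lambda_B\xi$ and $\tau_j\in\{0,1\}$, and let $x_j$ carry $(0,u,p_j)$. Then every subsum of $\sum_ju^\top K_{d,j}(p)\xi$ has magnitude at most $2E$. Hence $|u^\top\ell(g_d)\xi|\le4E$ for all probes, and $t_B\le12E+\eta$.

**Step sizes.** Let $v\perp U:=\Lambda_M^\top V$. Take $z=\Lambda_Mv$ and $\tau_j\in[1,5]$, and let $x_j$ carry $(\sigma_j\xi/\tau_j,u,p_j)$. Equation 8 gives

$$\Big\|\sum_j\sigma_j\big(K_{d,j}(p+\tau v)-K_{d,j}(p)\big)\Big\|\le2E .$$

By Lemma 2, the pairs defining $\Omega_d(\angle(m_d,U))$ can be taken with $p'_j=p_j+t_jv$ and $|t_j|\le2$, for a single $v\perp U$. Compare both sequences with $p_j+3v=p'_j+(3-t_j)v$. Both shifts lie in $[1,5]$, so Lemma 3 applies with $t=4E$. Thus $\omega_r\le4JE+O(J\eta)$.

Substituting these bounds into equation 7 proves part (b), because $54\sqrt2+8<90$. □

### A.4 Proof of Proposition 1

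*Proof.* Apply equation 4 with $|a_{d,n}|\Delta_d(p_j)$ in place of $\delta_j$. It shows that state $n$ contributes at most $2\pi_n$ to any output, which gives the upper bound.

For the lower bound, let $\widehat F$ have $r$ states and error $E$. Let $\overline W_C$ be $W_C$ with normalized rows. There is a unit vector $u=\overline W_C^{+}\xi\in\ker\widehat W_C$ with $\xi$ supported on the first $r+1$ coordinates. Since $\|\xi\|\ge\gamma$, some $n\le r+1$ has $|\xi_n|\ge\gamma/\sqrt{r+1}$.

Choose $d$ attaining the maximum in $\pi_n$. There is a token $x$ in the unit ball with $x_d=b_n^\top x/\|b_n\|=\gamma/\sqrt2$ that is orthogonal to all other rows of $W_B$. Repeating it excites only state $n$. In channel $d$, that state tends to a limit of at least $\gamma^2\|b_n\|/(2|a_{d,n}|)$.

Now feed $u$. In the limit, the output of $F$ differs from its output after a zero history by at least $\gamma^3\pi_n/(2e\sqrt{r+1})$. The two outputs of $\widehat F$ are equal, so this difference is at most $2E$. The bound follows from $4e<11$. □

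# B Proofs for Section 5

We use two published results.

- **Sign patterns** (Warren, 1968; Alon, 1995). If $m\ge v$, then $m$ real polynomials of degree at most $k$ in $v$ variables have at most $(8ekm/v)^v$ sign patterns in $\{-,0,+\}^m$.
- **Rank barrier** (Efremenko et al., 2018, Theorem 1.1). If a linear map from $\mathbb R^{n\times n\times n}$ to matrices sends every rank-one tensor to rank at most $k$, then it sends every tensor to rank at most $8nk$.

### B.1 Proof of Theorem 3

*Proof.* Let $S_d$ be the slices of $\mathcal S$. Set $M_\Delta$, the biases, and the skip coefficients to zero, so that every step equals $\log2$. For each matrix unit $e_ie_l^\top$, use two states with $cb^\top=\pm e_ie_l^\top/h$. Their poles in channel $d$ are $-1+h(S_d)_{il}$ and $-1$.

As in equation 5, $G_d(s)\to S_dse^{-s}$, with entrywise error at most $hs^2e^{-s/2}$. The response is therefore within scheduled error $O(nh)$ of

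$$K^{\mathcal S}_{d,j}=(\log2)^2\,j2^{-j}S_d .$$

The scalar weights in this formula sum to less than one.

**Part (a).** If a tensor has rank at most $r$, the same construction with its $r$ rank-one matrices approximates its limiting response arbitrarily well with $2r$ states. This proves the upper bound.

For the lower bound, let $\widehat F$ have $r$ states and $\mathcal E_1^{\rm io}=E$. Fix $d$, and let $v$ be a unit vector of which $\widehat m_d$ is a multiple. The step $\widehat\Delta_d$ is constant on the disc

$$\mathcal A=\{x:\|x\|\le1,\ v^\top x=1/\sqrt2\}.$$

On this disc, $\widehat K_{d,1}$ is a fixed matrix $H_d\in\operatorname{span}\{\widehat c_l\widehat b_l^\top\}$. Compare the input "$x$, then $u$" with the input "$0$, then $u$". This gives

$$|x_d\;u^\top(K_{d,1}-H_d)\,x|\le2E\qquad(x,u\in\mathcal A).$$

Every vector $a$ satisfies $\max_{x\in\mathcal A}|a^\top x|\ge\|a\|/\sqrt2$. Join a maximizer of $|x_d|$ to a maximizer of $|a^\top x|$ by a segment, and consider its endpoints and midpoint. The absolute value of an affine function is below a third of its maximum at no more than one of these three points. At one of them, therefore, $|x_d\,a^\top x|\ge\|a\|/18$.

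It follows that $\|(K_{d,1}-H_d)^\top u\|\le36E$ for all $u\in\mathcal A$, and hence $\|K_{d,1}-H_d\|\le36\sqrt2\,E$. Dividing by $(\log2)^2/2$ gives $\operatorname{dist}_r(\mathcal S)\le220E+O(nh)$.

**Part (b).** With probability $1-o(1)$, all $n$ random sign slices have norm $O(\sqrt n)$. This bounds the outputs.

Let $r=\lfloor n^2/100\rfloor$. If $\operatorname{dist}_r(\mathcal S)<\sqrt n/10$, then some tensor of rank at most $r$ has squared Frobenius distance less than $n^3/100$ from $\mathcal S$. Its signs agree with $\mathcal S$ in all but $n^3/100$ entries.

The entries of a rank-$r$ tensor are cubics in $3nr$ variables. They have at most $(8en^2/r)^{3nr}\le2^{0.34n^3}$ sign patterns. Each pattern is within $n^3/100$ entries of at most $2^{0.09n^3}$ sign tensors. Almost all of the $2^{n^3}$ sign tensors therefore satisfy $\operatorname{dist}_r(\mathcal S)\ge\sqrt n/10$, and part (a) applies.

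**Part (c).** Responses that do not depend on $p$ form a finite-dimensional space, on which $\mathcal H$ is continuous. If $\mathcal S$ has rank one, then $K^{\mathcal S}$ is a limit of two-state responses in this space, so $\operatorname{rank}\mathcal HK^{\mathcal S}\le2k$. The map $\mathcal S\mapsto\mathcal HK^{\mathcal S}$ is linear. By the rank barrier, $\operatorname{rank}\mathcal HK^{\mathcal S}\le16nk$ for every $\mathcal S$. The claim follows from $K^h\to K^{\mathcal S}$. □

### B.2 Proof of Corollary 1

*Proof.* In both reductions, we replace $\Gamma$ by a sufficiently large fixed power to absorb additive errors.

Given a tensor algorithm, apply it to $\mathcal T$ and use equation 6 with $U=\mathbb R^D$. Equation 2 turns its guarantee into the required guarantee for layers.

Given a layer algorithm, pad and scale the input tensor to the form in Theorem 3. Apply the algorithm to $F_h$ with target $2r$ and inverse-polynomial $h$. The matrices $\widehat K_{d,1}(0)$ lie in the span of the returned rank-one matrices $\widehat c_l\widehat b_l^\top$. They are within $\mathcal E+O(nh)$ of $(\log2)^2S_d/2$. The upper bound in Theorem 3(a) then gives the guarantee for tensors.

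Theorem 2(a) attains the exponent $2$. Suppose $\theta<2$ is attainable, and choose $\gamma>0$ with $\theta(1+\gamma)<2$. Run the tensor algorithm on a sign tensor with $\Gamma=n$ and $r=\lfloor n^{1+\gamma}\rfloor$. An error above $1/n$ certifies $\operatorname{dist}_r(\mathcal S)>0$, which means that the real border rank exceeds $r$. The output has rank $o(n^2)$. By the proof of Theorem 3(b), its error is at least $\sqrt n/10$ for almost all $\mathcal S$. □

### B.3 Proof of Theorem 4

A reduced layer may have huge weights and nearly equal poles. The next lemma shows that total weights of suitable clusters of poles are nevertheless determined by the response.

**Lemma 5** (Cluster weights). *Let $\nu$ be a signed measure on an $M$-point set $Z\subset(0,1)$, with $|\int z^j\,d\nu|\le\varepsilon$ for $0\le j<M$. Let $\vartheta\in[0,1]$. Every closed interval in $[1/16,1]$ of length at least $1/16$ contains a point $t\notin Z$ with*

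$$\Big|\int_{(t,1)}z^{-\vartheta}\,d\nu\Big|\le2^{O(M)}\varepsilon .$$

*Proof.* Let $\Pi(z)=\prod_{z'\in Z}(z-z')$. By Chebyshev's bound for monic polynomials, the interval contains a point $t$ with $|\Pi(t)|\ge64^{-M}$. The same lower bound holds on the boundary of the rectangle with corners $t\pm\mathrm i$ and $2\pm\mathrm i$. Indeed, each factor of $\Pi$ grows in modulus as we move from $t$ along the left side, and has modulus at least one on the other sides.

Integrate over this boundary to define

$$f(z)=\frac1{2\pi\mathrm i}\oint\frac{\Pi(\zeta)-\Pi(z)}{\zeta-z}\,\frac{\zeta^{-\vartheta}}{\Pi(\zeta)}\,d\zeta .$$

This is a polynomial of degree less than $M$, with coefficients of size $2^{O(M)}$. By Cauchy's formula, it equals $z^{-\vartheta}$ at the points of $Z$ above $t$ and vanishes at the others. Integrating $f$ against $\nu$ proves the lemma. □

*Proof of Theorem 4.* Let $q=2^{\lceil n^c\rceil}$, $D=L=n\log_2q$, and $N=D+2$. Given vectors $\mathbf w_1,\dots,\mathbf w_D\in\{0,\dots,q-1\}^n$, form the $D$-bit numbers

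$$v_d=2^{-D}\sum_{i=1}^n\mathbf w_{d,i}\,q^{i-1}\in[0,1).$$

Build a layer with zero step-size map, biases, and skip coefficients. Each state has $c=e_1$ and $b=we_1$, and we call $w$ its weight. Two states have weight $1$, with poles $-1$ and $-2$ in every channel. For each $i=1,\dots,D$, one further state has weight $2^{-i}$. Its pole in channel $d$ is $-3$ if bit $i$ of $v_d$ is one, and $-4$ otherwise. Thus

$$G_d(s)=e_1e_1^\top\sum_{i=1}^4\varrho_{d,i}e^{-is},\qquad\varrho_d=(1,\ 1,\ v_d,\ 1-2^{-D}-v_d).$$

By Assumption 1 and a hybrid argument, uniform vectors $\mathbf w_d$ are indistinguishable from $\mathbf w_d=\mathbf A\mathbf s_d+\mathbf e_d\bmod q$, where $\mathbf A$ is common and the pairs $(\mathbf s_d,\mathbf e_d)$ are independent. We show that these two distributions produce the two cases of the theorem.

**Structured vectors give case 1.** Represent the entries of $\mathbf A$ in $\{0,\dots,q-1\}$. Over the integers, $\mathbf w_d=\mathbf A\mathbf s_d+\mathbf e_d-q\mathbf k_d$, where the entries of $\mathbf s_d,\mathbf e_d,\mathbf k_d$ have magnitude $n^{O(1)}$. Each $v_d$ is therefore an integer combination, with coefficients of magnitude $n^{O(1)}$, of $3n$ numbers that do not depend on $d$.

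Expanding the coefficients in binary makes every $v_d$ a subset sum of one common list of $O(n\log n)$ signed numbers. Use these numbers as state weights. In channel $d$, assign pole $-3$ to the subset and pole $-4$ to its complement. Keep the two states of weight one. Add one state at pole $-4$ that brings the total weight at poles $-3$ and $-4$ to $1-2^{-D}$.

This layer has the same kernels $G_d$. It has $N^{1/(1+c)+o(1)}$ states, which is at most $N^{1/2+\gamma}$ when $c$ is close to one.

**Uniform vectors give case 2.** Suppose that $\widehat F$ has $r=\lfloor D/4\rfloor\ge N/5$ states and $\mathcal E_1^{\rm io}\le\varepsilon:=2^{-CN}$. Let $x=D^{-1/2}(1,\dots,1)^\top$, and put $w_l=(\widehat c_l^\top x)(\widehat b_l^\top x)$. These $r$ numbers do not depend on the channel.

Fix $d$. Since softplus is increasing, some $u\in\{x,-x\}$ satisfies $\vartheta:=\widehat\Delta_d(u)/\widehat\Delta_d(0)\le1$. Put

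$$z_l=e^{\widehat a_{d,l}\widehat\Delta_d(0)},\qquad\tau=D\,\widehat\Delta_d(x)/\log2 .$$

Feed the token $x$, then $j$ zero tokens, then $u$. Subtract the output obtained when the first token is zero instead. Equation 1 gives

$$\Big|\tau\sum_lw_lz_l^{j+\vartheta}-\sum_{i=1}^4\varrho_{d,i}2^{-i(j+1)}\Big|\le3D^{3/2}\varepsilon\qquad(0\le j<r+4).$$

The expression inside the absolute value is the $j$th moment of a signed measure on $\{z_l\}\cup\{2^{-1},\dots,2^{-4}\}$. For $i=1,2,3$, Lemma 5 supplies a threshold $t_i\in(2^{-i-1},2^{-i})$. Let $t_0=1$, and let $\Sigma_{d,i}$ be the sum of those $w_l$ with $t_i<z_l<t_{i-1}$. Subtracting consecutive integrals yields

$$\big|\tau\Sigma_{d,i}-\varrho_{d,i}2^{i(\vartheta-1)}\big|\le2^{O(N)}\varepsilon\qquad(i=1,2,3),$$

with an absolute implied constant.

The next ratio eliminates both $\tau$ and $\vartheta$, and with them the freedom that $\widehat F$ has in choosing its step sizes. For large enough $C$, we have $\Sigma_{d,2}\ne0$ and

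$$\big|\Sigma_{d,1}\Sigma_{d,3}/\Sigma_{d,2}^2-v_d\big|<2^{-D-1}.$$

Hence $(v_1,\dots,v_D)$ is determined by two pieces of information. The first is the assignment of each pair $(d,l)$ to one of the three sums or to none, which has at most $4^{rD}$ possibilities. The second is the sign pattern of the $D2^D$ polynomials

$$\Sigma_{d,1}\Sigma_{d,3}-(k+\tfrac12)2^{-D}\Sigma_{d,2}^2,\qquad1\le d\le D,\quad0\le k<2^D .$$

For a fixed assignment, these are quadratics in $w_1,\dots,w_r$. The number of tuples $(v_d)$ that admit such a reduced layer is therefore at most

$$4^{rD}(16eD2^D)^r\le2^{3D^2/4+O(D\log D)}.$$

There are $2^{D^2}$ equally likely tuples, so case 2 holds with probability $1-o(1)$. An algorithm distinguishing the two cases would contradict Assumption 1.

For the last assertion, apply the result with $\gamma'>0$ so small that $(1/2+\gamma')(2-\gamma)<1$. Run the reduction method at accuracy $2^{-CN-1}$. It returns fewer than $N/5$ states in case 1 and more than $N/5$ in case 2, so it would distinguish them. □
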